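\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{claim}{Claim}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Pur}{\mathrm{P}}
\newcommand{\rmS}{\mathrm{S}}
\newcommand{\id}{\mathrm{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[1]{|#1\rangle\langle #1|}
\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}

\begin{document}
\title{Failure of the strong converse for the\\ generalized quantum Slepian-Wolf task}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anshu, Jain and Warsi~\cite{AJW} introduced a task in which two senders, who may not collaborate, each transfer part of a shared pure state to a receiver and keep the rest. We ask whether the optimal i.i.d.\ rates depend on the tolerated error, and whether a bounded amount of collaboration can change them. We construct finite dimensional sources, with side information at all three parties, for which both answers are yes.

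For every $\delta>0$ there is a source whose optimal total rate is at least $\frac12-\delta$ qubits per copy if the purified distance allowed on the whole block is below $(\sqrt2-1)/\sqrt6$, and at most $\delta$ if it is above. With vanishing error, unlimited EPR pairs between the senders save nothing on this source, but one classical bit between them, sent once for the whole block, lowers the total rate to at most $\delta$. We determine the rate region exactly below the threshold. Other sources in the same family have thresholds that are dense in $(0,1)$.
\end{abstract}

\section{Introduction}

Slepian and Wolf~\cite{SW} found the rates at which two separated parties can compress correlated classical sources. Their region is robust in two ways. It is the same for every error probability in $(0,1)$, which is the \textit{strong converse}~\cite{OH}. It is also unchanged if one sender may pass a bounded number of bits to the other, because guessing those bits costs only a constant factor in the success probability.

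Abeyesinghe, Devetak, Hayden and Winter~\cite{ADHW} studied the quantum version of the problem. Anshu, Jain and Warsi~\cite{AJW} added side information for every party, which gives the following task.

\vspace{0.1in}
\noindent{\bf Task 1 of~\cite{AJW}:} A pure state $\ket{\Psi}_{RAMBNC}$ is divided among Reference ($R$), Alice ($AM$), Bob ($BN$) and Charlie ($C$). Alice and Bob each send one quantum message to Charlie. Afterwards the parties must hold approximately the same state, with $M$ and $N$ now belonging to Charlie. Each sender may share entanglement with Charlie, but the senders have no link and no additional entanglement with each other.

\vspace{0.1in}
When Bob is absent, this is quantum state redistribution~\cite{DY,YD}, which obeys the strong converse~\cite{BCT}. For two senders, \cite{AJW} gives one-shot achievability bounds in terms of the max-relative entropy and the hypothesis testing relative entropy. It leaves open a matching converse, as well as the effect of tripartite entanglement. On i.i.d.\ states, the smoothed versions of these entropies do not depend on the error to first order. Looking for a matching converse of the same form therefore presupposes a negative answer to the following question.

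\begin{quote}
\textit{Can the optimal i.i.d.\ rates for Task 1 depend on the error, or change when the senders are allowed one bit of collaboration?}
\end{quote}

\noindent{\bf Our Results:} They can. For every rational $r>1$ and integer $k\ge2$ we construct sources with the error threshold
\begin{equation}\label{eq:threshold}
\eps_*\defeq\sqrt{1-f^2},\qquad
f^2\defeq\frac{\big(\sum_{j=0}^{k-1}r^{j/2}\big)^2}{k\sum_{j=0}^{k-1}r^{j}} .
\end{equation}
Error always means the purified distance of the whole block. Given $\delta>0$, the source can be chosen with the following properties (Theorem~\ref{thm:main}).
\begin{itemize}
\item For errors below $\eps_*$, the rate region is exactly the quadrant $R_{A\to C}\ge R_*$, $R_{B\to C}\ge0$, where $R_*\ge\frac12-\delta$ is half a conditional entropy. This remains true if the senders share a maximally entangled state of any dimension.
\item For errors above $\eps_*$, Alice need not send anything, and Bob sends at most $\delta$ qubits per copy.
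\item The same low rates are achievable with vanishing error if the senders share one copy of a fixed state, or if Alice sends Bob a bounded number of bits.
\end{itemize}
For $r=k=2$ the threshold is $(\sqrt2-1)/\sqrt6\approx0.169$, the fixed state is a pair of qutrits, and a single bit suffices.

It follows that tripartite entanglement can lower the total rate of Task 1 by an arbitrarily large factor. Also, no formula whose i.i.d.\ limit is independent of the error can describe the cost of Task 1 for all sources, even up to a constant factor. We further show that two sources, each needing almost half a qubit per copy, can be sent together almost for free (Corollary~\ref{cor:add}).

Our sources are specially constructed, and all of $A,B,C$ are non-trivial in them. We make no claim about the case without side information studied in~\cite{ADHW}.

\vspace{0.1in}
\noindent{\bf Related work:} The senders can save communication by keeping correlations that are independent of Reference. This was observed in~\cite{ADHW} and developed by Horodecki, Oppenheim and Winter~\cite{HOW}, who also suggested studying entanglement between the senders. Our protocol is of this kind. The converse bounds in~\cite{ADHW,AHS,HOW}, and the exact region of Khanian and Winter for generic classical-quantum sources~\cite{KW}, concern vanishing error.

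Langberg and Effros~\cite{LE} showed that one bit can enlarge the capacity region of a noisy classical network under the maximal error criterion. Kosut and Kliewer~\cite{KK} related such \textit{edge removal} questions to strong converses. In quantum information, the strong converse was recently proved for blind compression~\cite{Kuroiwa} and disproved for entanglement distillation with correlated catalysts~\cite{MPS}. We know of no earlier example of either of our two effects in distributed quantum compression.

Several known ideas about pure states enter the construction. Converting one entangled state into another requires communication when their Schmidt spectra are spread differently~\cite{HW,HL,CH}, and the variance of the spectrum governs second-order conversions~\cite{KH}. The ratios of Schmidt coefficients give the invariant of Araki and Woods~\cite{AW}, whose meaning for entanglement is developed in~\cite{LSWW}. \AA berg~\cite{Aberg} showed how one reference system can enable many otherwise forbidden operations. Finally, steering can certify an entangled state~\cite{SH}, and maximally entangled states cannot reproduce all quantum correlations~\cite{VW}.

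\vspace{0.1in}
\noindent{\bf Techniques:} In each copy of our source, Alice holds half of a weakly entangled state $\ket{\rho}$. Bob holds the outcome of measuring the other half in one of two bases, and Reference records which basis was used. The bases have one vector in common, and Alice has to give up a bit that tells whether this vector was the outcome. This costs about half a qubit per copy. It costs her nothing if the senders can make fresh copies of $\ket{\rho}$ and redo the measurements.

The source also contains plenty of pure entanglement, but its squared Schmidt coefficients have ratios in $r^{k\mathbb Z}$, whereas $\ket{\rho}$ needs the ratio $r$. One copy of a state $\ket{\chi}$ fills in the missing residues modulo $k$ for the whole block. Without $\ket{\chi}$, the senders can use the maximally entangled state of the same dimension in its place. The overlap of these two states is $f$.

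The main work is to show that this substitution is optimal. A protocol in which Alice's rate is below $R_*$ must pass linearly many steering tests at once, and we show that the probability of doing so is at most $f^2+o(1)$ (Lemma~\ref{lem:steer}). The usual approach to parallel tests is to condition on passing a few of them, but that would alter the Schmidt spectrum that we need to track. We instead consider the operator of least trace that dominates the successful part of the state and is consistent with a few tests. The operator geometric mean shows that this operator stabilizes as more tests are added.

\subsection*{Organization}
Section~\ref{sec:prelim} collects notation and standard facts. Section~\ref{sec:main} defines the sources, states the main theorem and gives the protocols. Section~\ref{sec:converse} proves the converse, and Section~\ref{sec:cons} derives consequences. The steering lemma is proved in Appendix~\ref{sec:steer} and the conversion of pure states in Appendix~\ref{sec:iid}.

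\section{Quantum information theory}\label{sec:prelim}

All registers are finite dimensional, and $|A|$ is the dimension of $A$. Logarithms are to base $2$ unless marked otherwise. We write $\mu_d$ for the maximally mixed state in dimension $d$. For a state $\sigma$ we write $\ket{\sigma}\defeq\sum_i\sqrt\sigma\ket{i}\otimes\ket{i}$ for its canonical purification. The \textit{marginal} of a vector $\ket{v}$, normalized or not, is a partial trace of $\ketbra{v}$. For a string $b$, the number of non-zero entries is $|b|$.

We use the following quantities.
\begin{enumerate}
\item {\bf Fidelity.} For $X,Y\succeq0$, $\F(X,Y)\defeq\|\sqrt X\sqrt Y\|_1$.
\item {\bf Purified distance.} For states, $\Pur(\sigma,\tau)\defeq\sqrt{1-\F^2(\sigma,\tau)}$. It is a metric and does not increase under quantum maps~\cite{Tom}.
\item {\bf Entropies.} $\rmS$ is the von Neumann entropy, $\rmS(U|V)\defeq\rmS(UV)-\rmS(V)$, and $\mathrm I(U:V|W)\defeq\rmS(U|W)-\rmS(U|VW)$. Recall that $\mathrm I(U:V|W)\le2\rmS(V)$. The binary entropy is $\mathrm H_2$.
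\item {\bf Graded states.} A state is \textit{$q$-graded} if the ratio of any two of its non-zero eigenvalues is an integer power of $q$. Maximally mixed states are $q$-graded, and so are tensor products of $q$-graded states.
\end{enumerate}

\begin{fact}[Fidelity; see~\cite{Watrous,PS}]\label{fact:fid}
Let $X,Y\succeq0$ and let $\alpha$ be a state.
\begin{enumerate}
\item (Uhlmann) $\F(X,Y)$ is the largest overlap between a purification of $X$ and a purification of $Y$.
\item If $X\preceq Y$, then $\F(\alpha,X)\le\F(\alpha,Y)$.
\item (Powers-St\o rmer) $|\F(\alpha,X)-\F(\alpha,Y)|\le\|\sqrt X-\sqrt Y\|_2\le\|X-Y\|_1^{1/2}$.
\item (von Neumann) $\F(X,Y)\le\sum_i\sqrt{\lambda_i(X)\lambda_i(Y)}$, with eigenvalues in decreasing order.
\end{enumerate}
\end{fact}

\begin{fact}[{Lemma B.7 of~\cite{BCR}}]\label{fact:dim}
If $X_{UV}\succeq0$, then $X_{UV}\preceq|V|\,X_U\otimes\id_V$.
\end{fact}

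\begin{fact}[Geometric mean, \cite{Ando,Bhatia}]\label{fact:mean}
For $X,Y\succeq0$ there is a largest Hermitian $Z$ with $\left(\begin{smallmatrix}X&Z\\Z&Y\end{smallmatrix}\right)\succeq0$. It is denoted $X\#Y$ and has the following properties.
\begin{enumerate}
\item If $X\succeq\nu$ and $Y\succeq\nu$ for some $\nu\succeq0$, then $X\#Y\succeq\nu$.
\item $(VXV^\dagger)\#(VYV^\dagger)=V(X\#Y)V^\dagger$ for invertible $V$. In particular, if $X$ and $Y$ are block diagonal for the same decomposition, then so is $X\#Y$.
\item $\Tr(X\#Y)\le\F(X,Y)$, by the semidefinite program for the fidelity~\cite{Watrous}.
\end{enumerate}
\end{fact}

\begin{fact}[State redistribution, \cite{DY,YD}]\label{fact:qsr}
Let a sender hold $XU$ and a receiver hold $V$ in each of $n$ copies of a pure state on $XUVW$. With shared entanglement and no action on $W$, the registers $X$ can be moved to the receiver at any rate above $\frac12\mathrm I(X:W|U)$ qubits per copy, with error tending to $0$.
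\end{fact}

\section{Achievable rate region for a family of sources}\label{sec:main}

A protocol for $n$ copies of $\Psi$ starts with pure states $\ket{\theta_1}$, shared by Alice ($E_A$) and Charlie, and $\ket{\theta_2}$, shared by Bob ($E_B$) and Charlie. Alice applies a map $A^nM^nE_A\to A^nQ_A$ and Bob applies a map $B^nN^nE_B\to B^nQ_B$. Charlie receives $Q_AQ_B$ and maps everything he holds to $C^nM^nN^n$. The \textit{error} is the purified distance of the final state from $\Psi^{\otimes n}$.

For $\eps\in(0,1)$, a pair $(R_{A\to C},R_{B\to C})$ belongs to $\cR_\eps(\Psi)$ if, for every $\gamma>0$ and all large $n$, some protocol has error at most $\eps$ and
$$\log|Q_A|\le n(R_{A\to C}+\gamma),\qquad\log|Q_B|\le n(R_{B\to C}+\gamma).$$
The region for vanishing error is $\cR(\Psi)\defeq\bigcap_{\eps>0}\cR_\eps(\Psi)$. The strong converse would say that $\cR_\eps(\Psi)=\cR(\Psi)$ for all $\eps\in(0,1)$.

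\subsection*{The sources}

Fix a rational $r>1$ and integers $k\ge2$, $L\ge1$. Let $m_0$ be the least positive integer for which $m_j\defeq m_0r^j$ is an integer for all $0\le j\le k$. Put $h\defeq m_0+\dots+m_{k-1}$ and $H\defeq\mathbb C^h$. Define the diagonal states
\begin{equation}\label{eq:states}
\chi\defeq\bigoplus_{j=0}^{k-1}\frac{\mu_{m_j}}{k},\qquad
\phi\defeq\frac{\mu_{m_0}}2\oplus\frac{\mu_{m_k}}2,\qquad
\rho\defeq c\,\big(\mathrm{diag}(r^L,1)\oplus km_0\,\chi\big),
\end{equation}
where $c\defeq1/(r^L+1+km_0)$. The state $\chi$ acts on $H$, and $\rho$ acts on $A\defeq\mathbb C^2\oplus H$. The number $f$ in Equation~\ref{eq:threshold} is
\begin{equation}\label{eq:f}
f=\sum_{j=0}^{k-1}\sqrt{\frac{m_j}{kh}}=\langle\mu_h|\chi\rangle .
\end{equation}
For $r=k=2$ we have $\chi=\mathrm{diag}(\frac12,\frac14,\frac14)$ and $|A|=5$.

Let $\ket{e}\defeq(\ket0+\ket1)/\sqrt2\in\mathbb C^2$. Choose two orthonormal bases $\{\ket{e_{b|y}}\}_{b=0}^{h+1}$ of $A$, one for each $y\in\{0,1\}$, such that
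\begin{itemize}
\item $\ket{e_{0|0}}=\ket{e_{0|1}}=\ket e$;
\item $|\langle e_{b|0}|e_{b'|1}\rangle|^2=1/(h+1)$ for all $b,b'\neq0$;
\item every $\ket{e_{b|y}}$ with $b\neq0$ has a non-zero component in $H$.
\end{itemize}
To obtain them, take a basis of the orthogonal complement of $\ket e$ and its Fourier transform, and rotate both so that no vector is parallel to $\ket0-\ket1$.

Put $\ket{u_{b|y}}\defeq\sqrt\rho\ket{e_{b|y}}$, and let $\Pi_{b|y}$ be the projector onto the line that it spans. For strings $b$ and $y$, $\Pi_{b|y}$ denotes the tensor product of these projectors. The vector $\ket{u_0}\defeq\ket{u_{0|0}}=\ket{u_{0|1}}$ lies in $\mathbb C^2$, and every other $\ket{u_{b|y}}$ has a non-zero component in $H$. With a bar denoting complex conjugation, we have for both $y$
\begin{equation}\label{eq:steer}
\sum_b\ket{u_{b|y}}\otimes\ket{\bar e_{b|y}}=\ket\rho .
\end{equation}

Let $K$ be a positive integer such that $Kc$ is an integer multiple of $(m_0m_1)^{L+k}$, and put
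$$\Gamma\defeq\phi\otimes\mu_K\otimes\mu_h\otimes\mu_4 .$$
This state is $r^k$-graded. Let $g(0)\defeq0$ and $g(b)\defeq1$ for $b\neq0$. Alice's register $M$ consists of a qubit $G$ and a register $M'$. The source is
\begin{equation}\label{eq:source}
\ket\Psi\defeq\Big(\frac1{\sqrt2}\sum_{y,b}\ket y_R\,\ket{u_{b|y}}_A\,\ket{g(b)}_G\,\ket{y,b}_B\,\ket{y,b}_C\Big)\otimes\ket\Gamma_{M'N}.
\end{equation}

With $\rho_0\defeq\ketbra{u_0}$ and $\rho_1\defeq\rho-\rho_0$, its marginal on $GA$ is $\ketbra0\otimes\rho_0+\ketbra1\otimes\rho_1$. Define
$$R_*\defeq\tfrac12\rmS(G|A)_\Psi .$$
As $L\to\infty$ we have $\rho\to\ketbra0$, so $\rmS(\rho)\to0$ and $\Tr\rho_0\to\frac12$. Since $G$ is classical, $\mathrm H_2(\Tr\rho_0)-\rmS(\rho)\le\rmS(G|A)\le1$. Hence $R_*\to\frac12$.

\subsection*{Main result: the rate region depends on the error}

\begin{theorem}\label{thm:main}
Fix a rational $r>1$ and an integer $k\ge2$, and let $\eps_*$ be as in Equation~\ref{eq:threshold}. For all sufficiently large $L$, the source in Equation~\ref{eq:source} has the following properties.
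\begin{enumerate}
\item If $0<\eps<\eps_*$, then
$$\cR_\eps(\Psi)=\cR(\Psi)=\{(R_{A\to C},R_{B\to C}):R_{A\to C}\ge R_*,\ R_{B\to C}\ge0\}.$$
The region is the same if Alice and Bob may also share a maximally entangled state of any dimension.
\item If $\eps_*<\eps<1$, then $(0,2\rmS(\rho))\in\cR_\eps(\Psi)$.
\item The pair $(0,2\rmS(\rho))$ is achievable with vanishing error if Alice and Bob share one copy of $\ket\chi$. It is also achievable with vanishing error if Alice sends Bob $\lceil\log h\rceil$ classical bits in total before he encodes. For $r=k=2$, one bit suffices.
\end{enumerate}
Moreover, $R_*\to\frac12$ and $\rmS(\rho)\to0$ as $L\to\infty$.
\end{theorem}

\begin{proof}
The lower bound in Item 1 follows from Theorem~\ref{thm:converse} below, because an error of at most $\eps<\eps_*$ means a fidelity of at least $\sqrt{1-\eps^2}>f$. Here we prove the achievability statements. In every protocol Charlie prepares the output copies of $\ket\Gamma$ himself, so the senders are free to use up theirs.

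\vspace{0.1in}
\noindent{\bf 1. The rate $R_*$:} Alice sends the registers $G$ by state redistribution, and Bob does nothing. Once $C$ is traced out, $B$ is classical and $G$ is a function of it. Hence $\rmS(G|ARB)=0$, and the rate in Fact~\ref{fact:qsr} is $\frac12\mathrm I(G:RB|A)=R_*$.

\vspace{0.1in}
\noindent{\bf 2. The protocol with one copy of $\ket\chi$:}
\begin{enumerate}
\item By Lemma~\ref{lem:convert}, local isometries turn $\ket\chi\otimes\ket{\phi\otimes\mu_K}^{\otimes n}$ into $\ket\rho^{\otimes n}$ in product with another pure state, with error $o(1)$. Alice and Bob apply them. Call the registers of each new copy $A'$ (Alice) and $E$ (Bob). By the triangle inequality, we may continue as if the conversion were exact.

\item On each copy Bob applies the isometry
$$\ket{y,b}_B\ket{\bar e_{b'|y}}_E\mapsto\ket{y,b'}_{B'}\ket{g(b)}_{G'}\ket{b,b'}_X .$$
By Equation~\ref{eq:steer}, the state of each copy becomes
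$$\frac1{\sqrt2}\sum_{y,b,b'}\ket y_R\ket{u_{b|y}}_A\ket{u_{b'|y}}_{A'}\ket{g(b),g(b)}_{GG'}\ket{y,b'}_{B'}\ket{b,b'}_X\ket{y,b}_C .$$

\item Bob sends the registers $X$ to Charlie by state redistribution and keeps $B'G'$. Once $C$ is traced out, $R$ and $G$ are classical copies of values stored in $B'G'$. So $\mathrm I(X:RG|B'G')=0$, and the rate is
$$\tfrac12\mathrm I(X:RGAA'|B'G')=\tfrac12\mathrm I(X:AA'|RGB'G')\le\rmS(AA')\le2\rmS(\rho).$$

\item On each copy Charlie applies an isometry that extends
$$\ket{b,b'}_X\ket{y,b}_C\mapsto\ket{g(b')}_{G''}\ket{y,b'}_C\ket{\bar e_{b|y}}_{E'} .$$
\end{enumerate}

\noindent{\bf 3. Analysis of the protocol:} Up to a total error $o(1)$, each copy is now in the state
$$\frac1{\sqrt2}\sum_{y,b'}\ket y_R\ket{u_{b'|y}}_{A'}\ket{g(b')}_{G''}\ket{y,b'}_{B'}\ket{y,b'}_C\otimes\sum_b\ket{u_{b|y}}_A\ket{\bar e_{b|y}}_{E'}\ket{g(b),g(b)}_{GG'} .$$
By Equation~\ref{eq:steer}, the last sum equals
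$$\ket{u_0}\ket{\bar e}\ket{0,0}+\big(\ket\rho-\ket{u_0}\ket{\bar e}\big)\ket{1,1},$$
which does not depend on $y$. So $AE'GG'$ is in product with the other registers and can be discarded. The parties output $A',B',G''$ as $A,B,G$, which completes the task. Alice has sent nothing.

\vspace{0.1in}
\noindent{\bf 4. Doing without $\ket\chi$:} Each copy of $\ket\Gamma$ contains the states $\ket{\mu_h}$ and $\ket{\mu_4}$, which we have not used yet.

For Item 2, run the protocol with one copy of $\ket{\mu_h}$ in place of $\ket\chi$. By Equation~\ref{eq:f}, this moves the initial state by purified distance $\eps_*$. The error is therefore at most $\eps_*+o(1)$.

For Item 3, let $\chi_1,\dots,\chi_h$ be the diagonal matrices obtained by cyclically shifting the entries of $\chi$. They sum to $\id$. Alice measures her half of $\ket{\mu_h}$ with the Kraus operators $\sqrt{\chi_i}$ and tells Bob the outcome. Both undo the shift and obtain $\ket\chi$ exactly. For $r=k=2$ she instead measures her half of $\ket{\mu_4}$ with the two Kraus operators
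$$\mathrm{diag}\big(1,0,\tfrac1{\sqrt2},\tfrac1{\sqrt2}\big),\qquad\mathrm{diag}\big(0,1,\tfrac1{\sqrt2},\tfrac1{\sqrt2}\big).$$
Either outcome leaves $\ket\chi$ up to a relabelling of the basis, so one bit is enough.
\end{proof}

Charlie can relay this bit, so a single bit of feedback from Charlie to Bob has the same effect.

\section{Converse bound}\label{sec:converse}

We now show that no protocol in which Alice's rate is below $R_*$ has asymptotic fidelity better than $f$.

\begin{theorem}\label{thm:converse}
Let $\Psi$ be the source in Equation~\ref{eq:source} and let $R_0<R_*$. Consider a sequence of protocols for $n\to\infty$ copies with $\log|Q_A|\le nR_0$. The size of $Q_B$ is unrestricted, and Alice and Bob may share a maximally entangled state of any dimension. Then the fidelity $F_n$ of the output with $\Psi^{\otimes n}$ satisfies $\limsup_nF_n\le f$.
\end{theorem}

\begin{proof}
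Choose $\gamma\in(0,\frac18)$ such that
\begin{equation}\label{eq:gamma}
2R_0+\mathrm H_2(4\gamma)+2\gamma<\rmS(G|A).
\end{equation}

\noindent{\bf 1. States and projectors used in the proof:} Dilate the three maps to isometries $V_A,V_B,V_C$ with environments $W_A,W_B,W_C$. Let $\ket\Omega$ be the global pure state after $V_A$ and $V_B$ and before $V_C$. Since the target is pure, there is a unit vector $\ket\theta_{W_AW_BW_C}$ with
$$F_n=\langle\Xi|\Omega\rangle,\qquad\ket\Xi\defeq V_C^\dagger\big(\ket\Psi^{\otimes n}\otimes\ket\theta\big),\qquad\|\Xi\|\le1 .$$

For $g\in\{0,1\}^n$, let $P^B_g$ and $P^C_g$ project $B^n$ and $C^n$ onto the labels $(y,b)$ with $g(b_i)=g_i$ for all $i$. Let $P^A_g\defeq V_A\ketbra g_{G^n}V_A^\dagger$. These are mutually orthogonal projectors on $A^nQ_AW_A$. The register $C^n$ has not been touched in $\ket\Omega$, so
\begin{equation}\label{eq:copy}
P^A_g\ket\Omega=P^C_g\ket\Omega .
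\end{equation}
We think of $P^C$ as reading the old string $g$, and of $P^B$ as reading the new string $g'$ that Bob outputs.

\vspace{0.1in}
\noindent{\bf 2. Bob must change many outcomes:} Call a pair $(g,g')$ \textit{fresh} if at least $\gamma n$ positions have $g_i=0$ and $g'_i=1$. Let $T_0\defeq\sum_{(g,g')\text{ fresh}}P^C_g\otimes P^B_{g'}$.

\begin{claim}\label{claim:fresh}
$\bra\Xi(\id-T_0)\ket\Omega\to0$.
\end{claim}

\begin{proof}
Let $q\defeq\Tr\rho_1$. Divide the pairs that are not fresh into three classes. Class 1 has $|g|>n(q+\gamma)$. Class 2 consists of the remaining pairs with $|g'|<n(q-\gamma)$. Class 3 is the rest. In Class 3 the Hamming distance between $g$ and $g'$ is
$$2\,|\{i:g_i=0,\ g'_i=1\}|+|g|-|g'|\le4\gamma n .$$
Write $\id-T_0=T_1+T_2+T_3$ accordingly. The law of large numbers gives $\|T_1\ket\Omega\|\to0$. It also gives $\|T_2\ket\Xi\|\to0$, because $V_C^\dagger$ is a contraction that does not act on $B^n$. By Equation~\ref{eq:copy}, $T_3\ket\Omega=T'_3\ket\Omega$ for the projector
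$$T'_3\defeq\sum_{(g,g')\text{ in Class 3}}P^A_g\otimes P^B_{g'} .$$
It remains to show that $\|T'_3\ket\Xi\|\to0$.

Let $\Delta$ be a typical projector of $\rho^{\otimes n}$ of rank at most $2^{n(\rmS(A)+\gamma)}$. Let $\Delta_{g'}$ be the spectral projector of $\bigotimes_i\rho_{g'_i}$ for the eigenvalues that are at most $2^{-n(\rmS(GA)-\gamma)}$. Define
$$\ket{\tilde\Psi}\defeq\Delta\sum_{g'}\big(\Delta_{g'}\otimes P^B_{g'}\big)\ket\Psi^{\otimes n},\qquad\ket{\tilde\Xi}\defeq V_C^\dagger\big(\ket{\tilde\Psi}\otimes\ket\theta\big).$$
By typicality, $\|\tilde\Xi-\Xi\|\to0$. The marginal of $P^B_{g'}\ket{\tilde\Xi}$ on $A^nW_A$ is at most $2^{-n(\rmS(GA)-\gamma)}\Delta\otimes\theta_{W_A}$, since $V_C^\dagger$ is a contraction on the other registers. By Fact~\ref{fact:dim}, its marginal on $A^nW_AQ_A$ is at most
$$|Q_A|\,2^{-n(\rmS(GA)-\gamma)}\,\Delta\otimes\theta_{W_A}\otimes\id_{Q_A}.$$
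This bound does not depend on $g'$. Each $g$ occurs in at most $2^{n\mathrm H_2(4\gamma)}$ pairs of Class 3, and $\sum_gP^A_g\preceq\id$. Therefore
$$\|T'_3\ket{\tilde\Xi}\|^2\le2^{n\mathrm H_2(4\gamma)}\,|Q_A|^2\,2^{-n(\rmS(G|A)-2\gamma)},$$
which tends to $0$ by Equation~\ref{eq:gamma}.
\end{proof}

\noindent{\bf 3. Reduction to steering:} The projector
$$P\defeq\sum_{y,b'}\ketbra y_{R^n}\otimes\big(\Pi_{b'|y}\big)_{A^n}\otimes\ketbra{y,b'}_{B^n}$$
fixes $\ket\Psi^{\otimes n}$ and does not act on Charlie's registers, so it fixes $\ket\Xi$. Together with Claim~\ref{claim:fresh}, this gives
\begin{equation}\label{eq:Fn}
F_n=\bra\Xi PT_0\ket\Omega+o(1)\le\|PT_0\ket\Omega\|+o(1).
\end{equation}

The projectors $P$ and $T_0$ commute, and both are block diagonal in the standard basis of $R^nC^n$. So $\|PT_0\ket\Omega\|^2$ is the success probability of the following experiment. Draw $(y,b)$ with probability $\prod_i\frac12\|u_{b_i|y_i}\|^2$, and run the two encoders on the corresponding term of $\ket\Psi^{\otimes n}$. The experiment succeeds if Bob outputs a label $(y,b')$, Alice's output passes the test $\Pi_{b'|y}$, and at least $\gamma n$ positions have $b_i=0$ and $b'_i\neq0$.

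Condition on the set $Z\defeq\{i:b_i=0\}$ and on $(y_i,b_i)$ for all $i\notin Z$. If $|Z|<\gamma n$, the experiment fails, so assume $|Z|\ge\gamma n$. Because $\ket{u_{0|0}}=\ket{u_{0|1}}$, the string $y_Z$ is still uniform, and Alice's input on $A^nG^n$ is a fixed vector that does not depend on $y_Z$.

Count Charlie's half of $\ket{\theta_1}$ as Alice's, and his half of $\ket{\theta_2}$ as Bob's. After $V_A$, the two sides share a pure state $\ket\Theta$ that does not depend on $y_Z$, and Bob also has the classical input $(y,b)$. The non-zero eigenvalues of Alice's marginal are those of $\Gamma^{\otimes n}\otimes\mu_d$, where $d$ is the dimension of the additional maximally entangled state. Her marginal is thus $r^k$-graded. Applying $V_B$ and reading $b'_Z$ is a measurement on Bob's side that depends on $y_Z$.

Success requires that $|b'_Z|\ge\gamma|Z|$ and that the registers $(A_i)_{i\in Z}$ pass the test $\Pi_{b'_Z|y_Z}$. By Lemma~\ref{lem:steer} with $\ell=|Z|\ge\gamma n$, this has probability at most $f^2+o(1)$, uniformly in the conditioning. Equation~\ref{eq:Fn} now gives $F_n\le f+o(1)$.
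\end{proof}

\section{Consequences in the asymptotic and i.i.d.\ setting}\label{sec:cons}

The first consequence is that the jump can be placed between any two errors, and that the number of bits needed to remove it can be large.

\begin{corollary}\label{cor:dense}
Let $\delta\in(0,\frac14)$.
\begin{enumerate}
\item For all $0<\eps_1<\eps_2<1$, there is a source whose optimal total rate is at least $\frac12-\delta$ at error $\eps_1$ and at most $\delta$ at error $\eps_2$.
\item For every integer $t$, there is a source with the following property. With vanishing error, its optimal total rate is at least $\frac12-\delta$ even if Alice may send Bob $t$ classical bits. With a larger fixed number of bits it is at most $\delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
For fixed $k$, the number $f^2$ is continuous in $r$. It tends to $1$ as $r\to1$ and to $1/k$ as $r\to\infty$. So the thresholds are dense in $(0,1)$, and Item 1 follows from Theorem~\ref{thm:main}.

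For Item 2, choose $r$ and $k$ with $f^2<2^{-t}$. As in~\cite{KK}, remove the message by guessing it. If Bob guesses uniformly, the new output state dominates $2^{-t}$ times the old one, so its squared fidelity is at least $2^{-t}(1-o(1))$. By Theorem~\ref{thm:converse}, Alice's rate is at least $R_*$. The last statement is Item 3 of Theorem~\ref{thm:main}.
\end{proof}

The second consequence is that the optimal rate is far from additive.

\begin{corollary}\label{cor:add}
For every $\delta>0$ there are sources $\Psi^{(1)}$ and $\Psi^{(2)}$, each of optimal total rate at least $\frac12-\delta$ with vanishing error, such that $(0,\delta)\in\cR(\Psi^{(1)}\otimes\Psi^{(2)})$.
\end{corollary}

\begin{proof}
Take $(r,k)=(2,2)$ and $(r,k)=(2,3)$, with $L$ large. Set aside $t=\lceil\sqrt n\rceil$ copies of each source. Alice sends their qubits $G$ directly, at a vanishing rate. This frees their copies of $\ket\Gamma$, which contain $\ket{\mu_6}$ and $\ket\sigma$, where $\sigma\defeq(\phi^{(1)}\otimes\phi^{(2)})^{\otimes t}$.

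In the notation of Appendix~\ref{sec:iid}, $X_\sigma=2t+2J+3J'$ for independent $J,J'\sim\mathrm{Bin}(t,\frac12)$. Adding $1$ to $X_\sigma$ is the same as replacing $(J,J')$ by $(J-1,J'+1)$, and so changes its law by $o(1)$ in total variation. The variable $X_{\chi^{(1)}\otimes\chi^{(2)}}$ is $\log6$ plus an integer between $0$ and $3$. By Lemma~\ref{lem:match}, local isometries therefore turn $\ket{\sigma\otimes\mu_6}$ into $\ket{\sigma\otimes\chi^{(1)}\otimes\chi^{(2)}}$ with error $o(1)$. Now apply Item 3 of Theorem~\ref{thm:main} to the remaining copies of each source.
\end{proof}

\subsection*{Conclusion}

For the sources in Equation~\ref{eq:source}, the least rate at which Alice must send is a step function of the error. It equals $R_*$ below $\eps_*$ and $0$ above $\eps_*$. The position of the step is set by the ratios of Schmidt coefficients, so a tight one-shot characterization of Task 1 must be sensitive to these ratios.

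We have not determined the region at $\eps=\eps_*$, or Bob's exact optimal rate above the threshold. Our converse uses the fact that the senders must keep $A$ and $B$, and it depends on their having only maximally entangled states as additional shared entanglement. It therefore leaves open whether the strong converse holds in the setting of~\cite{ADHW}, and whether arbitrary tripartite entanglement restores it for every source.

\appendix

\section{A parallel steering lemma}\label{sec:steer}

We keep the notation of Section~\ref{sec:main}.

\subsection*{A warm-up lemma}

We first compare a graded state with an operator that contains $\chi$ as a tensor factor.

\begin{lemma}\label{lem:spec}
Let $\alpha$ be an $r^k$-graded state. Let $\tau\succeq0$ act on the same space and have the same non-zero eigenvalues, with multiplicity, as $\chi\otimes\omega$ for some $\omega\succeq0$. Then $\F(\alpha,\tau)\le f\sqrt{\Tr\tau}$.
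\end{lemma}

\begin{proof}
Suppose that $x_0,\dots,x_{k-1}\ge0$ and that any two non-zero $x_j$ differ by a factor of at least $r$. We claim that
\begin{equation}\label{eq:geom}
\sum_j\sqrt{x_j}\le f\sqrt k\,\Big(\sum_jx_j\Big)^{1/2}.
\end{equation}
We may assume $\sum_jx_j=1$. Sort $(x_j)$ and the geometric distribution $(m_j/h)$ in decreasing order. The ratio of the first sequence to the second is non-increasing, so their difference changes sign at most once, from positive to negative. Hence the first majorizes the second. Since $\sum_j\sqrt{x_j}$ is Schur concave, Equation~\ref{eq:geom} follows from Equation~\ref{eq:f}.

The non-zero eigenvalues of $\tau$ are $\omega_i/(km_j)$, indexed by triples $(i,j,l)$ with $0\le j<k$ and $1\le l\le m_j$. Item 4 of Fact~\ref{fact:fid} pairs each of them with an eigenvalue $a_{ijl}$ of $\alpha$, and $\sum a_{ijl}\le1$.

Fix $i$. For each $j$ draw $l_j$ uniformly from $\{1,\dots,m_j\}$, and put $x_j\defeq m_ja_{ijl_j}$. If $x_j$ and $x_{j'}$ are non-zero and $j\neq j'$, their ratio lies in $r^{j-j'+k\mathbb Z}$, so it is a non-zero integer power of $r$. Equation~\ref{eq:geom} and Jensen's inequality give
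$$\sum_{j,l}\sqrt{\frac{a_{ijl}\,\omega_i}{km_j}}=\sqrt{\frac{\omega_i}k}\;\E\sum_j\sqrt{x_j}\le f\sqrt{\omega_i}\,\Big(\sum_{j,l}a_{ijl}\Big)^{1/2}.$$
Sum over $i$ and apply the Cauchy-Schwarz inequality.
\end{proof}

\subsection*{Statement and proof of the steering lemma}

\begin{lemma}[Parallel steering]\label{lem:steer}
For all $\gamma,\xi\in(0,1)$ there is an $\ell_0$, depending only on $\gamma$, $\xi$ and the source, such that the following holds for $\ell\ge\ell_0$. Let $\ket\Theta$ be a pure state on $A_1\dots A_\ell WE$ whose marginal $\alpha$ on $A_1\dots A_\ell W$ is $r^k$-graded. For each $y\in\{0,1\}^\ell$, let $\{O_{b|y}\}_b$ be a measurement on $E$ with outcomes $b\in\{0,\dots,h+1\}^\ell$. Then, for uniform $y$,
$$p\defeq\E_y\sum_{b:\,|b|\ge\gamma\ell}\bra\Theta\,\Pi_{b|y}\otimes\id_W\otimes O_{b|y}\,\ket\Theta\le f^2+\xi .$$
\end{lemma}

\begin{proof}
After adding an ancilla to $E$, we may assume that the measurements are projective. Define
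$$\ket{v_y}\defeq\sum_{b:\,|b|\ge\gamma\ell}\big(\Pi_{b|y}\otimes\id_W\otimes O_{b|y}\big)\ket\Theta,\qquad\ket v\defeq\E_y\ket{v_y},\qquad\nu\defeq\Tr_E\ketbra v .$$
Then $p=\langle\Theta|v\rangle=\E_y\|v_y\|^2$. Put $\kappa\defeq|A|/\lambda_{\min}(\rho)$.

\vspace{0.1in}
\noindent{\bf 1. Operators consistent with a set of tests:} For $S\subseteq\{1,\dots,\ell\}$ and $y_S\in\{0,1\}^S$, let $\cC(S,y_S)$ be the cone of operators
$$\sum_{b_S}\Pi_{b_S|y_S}\otimes\omega_{b_S},$$
where each $\omega_{b_S}\succeq0$ acts on $W$ and on the registers $A_i$ with $i\notin S$. Conjugation by $(\rho^{-1/2})^{\otimes S}$ maps this cone onto the positive operators that are block diagonal in the basis $\bigotimes_{i\in S}\ket{e_{b_i|y_i}}$. By Fact~\ref{fact:mean}, the cone is therefore closed under $\#$. It shrinks when $(S,y_S)$ is extended to a larger set.

For a vector $\ket w$ on $A_1\dots A_\ell WE$, define
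$$\mathrm N_{S,y_S}(w)\defeq\min\big\{\Tr\tau:\ \tau\in\cC(S,y_S),\ \tau\succeq\Tr_E\ketbra w\big\}.$$
By Fact~\ref{fact:dim}, every $X\succeq0$ satisfies $X\preceq\kappa^{|S|}\rho^{\otimes S}\otimes\Tr_{A_S}X$, and the right side lies in the cone. So the minimum exists, and
\begin{equation}\label{eq:crude}
\mathrm N_{S,y_S}(w)\le\kappa^{|S|}\|w\|^2 .
\end{equation}
Moreover, $\sqrt{\mathrm N_{S,y_S}}$ obeys the triangle inequality. To see this, optimize over $x>0$ in
$$\ketbra{w+w'}\preceq(1+x)\ketbra w+(1+x^{-1})\ketbra{w'}.$$

\noindent{\bf 2. A few tests cost little trace:} Let $a(t)\defeq\E\,\mathrm N_{S,y_S}(v)$, where $S$ is a uniform set of size $t$ and $y_S$ is uniform. This is non-decreasing in $t$. We show that
\begin{equation}\label{eq:a}
\sqrt{a(t)}\le\sqrt p+\sqrt{\kappa^t\,t/\ell}.
\end{equation}

Let $\ket{v_{S,y_S}}\defeq\E[\,\ket{v_y}\mid y_S]$. By convexity, its marginal is at most $\E[\Tr_E\ketbra{v_y}\mid y_S]$. That operator lies in $\cC(S,y_S)$, because the $\Pi_{b|y}$ have rank one and the $O_{b|y}$ are orthogonal projectors. Hence
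$$\E\,\mathrm N_{S,y_S}(v_{S,y_S})\le\E_y\|v_y\|^2=p .$$
Now write the Fourier expansion $\ket{v_y}=\sum_U(-1)^{\sum_{i\in U}y_i}\ket{\hat v_U}$. Then $\ket{\hat v_\emptyset}=\ket v$ and $\sum_U\|\hat v_U\|^2=p\le1$, so
$$\E\,\|v_{S,y_S}-v\|^2=\sum_{U\neq\emptyset}\Pr[U\subseteq S]\,\|\hat v_U\|^2\le t/\ell .$$
Equation~\ref{eq:a} follows from Equation~\ref{eq:crude}, the triangle inequality and Minkowski's inequality.

\vspace{0.1in}
\noindent{\bf 3. The minimizer stabilizes:} We add tests until $a$ almost stops growing, as is done with mutual information in proofs of de Finetti theorems~\cite{BH}. Fix positive integers $s$ and $J$, to be chosen later. Let $\ell$ be so large that Equation~\ref{eq:a} gives $a(Js)\le2$. Then some $0\le j<J$ has
$$a(js+s)-a(js)\le2/J .$$

Draw disjoint sets $S$ and $T$ of sizes $js$ and $s$, and a string $y_{S\cup T}$, all uniformly. Let $\tau$ be a minimizer for $\mathrm N_{S,y_S}(v)$, chosen as a function of $(S,y_S)$ alone. Let $\tau'$ be a minimizer for $\mathrm N_{S\cup T,y_{S\cup T}}(v)$.

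Both operators lie in $\cC(S,y_S)$ and dominate $\nu$. By Fact~\ref{fact:mean}, so does $\tau\#\tau'$. The minimality of $\tau$ gives
$$\Tr\tau\le\Tr(\tau\#\tau')\le\F(\tau,\tau').$$
By Uhlmann's theorem, $\tau$ and $\tau'$ thus have purifications $\ket z$ and $\ket{z'}$ with $\|z-z'\|^2\le\Tr\tau'-\Tr\tau$. Therefore
$$\|\tau-\tau'\|_1\le(\|z\|+\|z'\|)\,\|z-z'\|\le2\sqrt{\Tr\tau'}\sqrt{\Tr\tau'-\Tr\tau}.$$
By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:stable}
\E\,\|\tau-\tau'\|_1\le4/\sqrt J .
\end{equation}

\noindent{\bf 4. Imposing both bases on $T$:} For $x\in\{0,1\}$, define a completely positive map on $A$ by
$$\cE_x(X)\defeq\sum_b\bra{e_{b|x}}\rho^{-1/2}X\rho^{-1/2}\ket{e_{b|x}}\;\ketbra{u_{b|x}} .$$
This is the dephasing in basis $x$, conjugated by $\sqrt\rho$. It fixes every $\Pi_{b|x}$. It increases the trace norm by a factor of at most $\kappa$, also when applied to part of a larger system. The two bases share $\ket e$ and are otherwise unbiased, so $\cE_0\cE_1=\cE_1\cE_0=\cE$, where
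$$\cE(X)\defeq\bra e\rho^{-1/2}X\rho^{-1/2}\ket e\,\rho_0+\frac{\Tr\big[(\id-\ketbra e)\rho^{-1/2}X\rho^{-1/2}\big]}{h+1}\,\rho_1 .$$

Let $\cE_{y_T}\defeq\bigotimes_{i\in T}\cE_{y_i}$, and let $\bar y_T$ be the bitwise complement of $y_T$. Define
$$\hat\tau\defeq\cE^{\otimes T}(\tau)=\cE_{\bar y_T}\cE_{y_T}(\tau).$$
Since $\cE_{y_T}$ fixes $\tau'$, we have $\|\cE_{y_T}(\tau)-\tau\|_1\le(1+\kappa^s)\|\tau-\tau'\|_1$. Also,
$$\|\hat\tau-\tau\|_1\le\kappa^s\|\cE_{y_T}(\tau)-\tau\|_1+\|\cE_{\bar y_T}(\tau)-\tau\|_1 .$$
The operator $\tau$ does not depend on $y_T$, so the two norms on the right have the same expectation. Equation~\ref{eq:stable} gives
\begin{equation}\label{eq:zeta}
\E\,\|\hat\tau-\tau\|_1\le\zeta\defeq4(1+\kappa^s)^2/\sqrt J .
\end{equation}

\noindent{\bf 5. Finding a factor $\chi$:} For $i\in T$, let $\Lambda_i$ be the projector for the event that $i$ is the first position of $T$ whose register lies in $H$. Let $\Lambda\defeq\sum_{i\in T}\Lambda_i$.

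By the form of $\cE$, we have $\hat\tau=\sum_{g\in\{0,1\}^T}\big(\bigotimes_{i\in T}\rho_{g_i}\big)\otimes\omega_g$ with $\omega_g\succeq0$. Both $\rho_0$ and $\rho_1$ are block diagonal for $\mathbb C^2\oplus H$. On $H$, the first vanishes and the second is a multiple of $\chi$. Hence $\Lambda\hat\tau\Lambda$ is the orthogonal sum of the operators $\Lambda_i\hat\tau\Lambda_i$, and each of them has the form $\chi_{A_i}\otimes\omega'_i$. Lemma~\ref{lem:spec}, applied with $\omega=\bigoplus_i\omega'_i$, gives
\begin{equation}\label{eq:frame}
\F(\alpha,\Lambda\hat\tau\Lambda)\le f\sqrt{\Tr\hat\tau}.
\end{equation}

We next show that $\Lambda$ almost fixes $\ket v$. Let $\Pi_H$ be the projector onto $H$, and let $\beta>0$ be the least value of $\Tr(\Pi_H\Pi_{b|x})$ over single letters $b\neq0$ and $x$. For strings $b$ and $y$ with $|b|\ge\gamma\ell$, the numbers $z_i\defeq1-\Tr(\Pi_H\Pi_{b_i|y_i})$ have mean at most $1-\beta\gamma$. Maclaurin's inequality gives $\E_T\prod_{i\in T}z_i\le(1-\beta\gamma)^s$.

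The terms of $\ket{v_y}$ have orthogonal supports on $E$, and $\id-\Lambda$ multiplies the squared norm of the term $b$ by $\prod_{i\in T}z_i$. By convexity of the squared norm,
\begin{equation}\label{eq:miss}
\E_T\,\|(\id-\Lambda)\ket v\|^2\le(1-\beta\gamma)^s .
\end{equation}

\noindent{\bf 6. Conclusion of the proof:} The marginal of $\Lambda\ket v$ is $\Lambda\nu\Lambda\preceq\Lambda\tau\Lambda$. Items 1 to 3 of Fact~\ref{fact:fid} and Equation~\ref{eq:frame} give
$$p=\langle\Theta|v\rangle\le\F(\alpha,\Lambda\tau\Lambda)+\|(\id-\Lambda)\ket v\|\le f\sqrt{\Tr\hat\tau}+\|\hat\tau-\tau\|_1^{1/2}+\|(\id-\Lambda)\ket v\| .$$
Take expectations and note that $\E\,\Tr\hat\tau\le a(js)+\zeta$. By Equations~\ref{eq:a}, \ref{eq:zeta} and~\ref{eq:miss},
$$p\le f\sqrt p+(1-\beta\gamma)^{s/2}+2\sqrt\zeta+\sqrt{\kappa^{Js}Js/\ell}.$$
Choose $s$, then $J$, then $\ell_0$, so that the last three terms sum to at most $\xi/2$ for $\ell\ge\ell_0$. These choices do not depend on $\ket\Theta$, on the measurements, or on the dimensions of $W$ and $E$. Since $f\sqrt p\le(f^2+p)/2$, we obtain $p\le f^2+\xi$.
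\end{proof}

\section{Asymptotic and i.i.d.\ analysis of the conversion}\label{sec:iid}

For a state $\sigma$ with eigenvalues $\lambda_i$, let $X_\sigma$ be the random variable $-\log_r\lambda_i$, where the index $i$ is drawn with probability $\lambda_i$. Then $X_{\sigma\otimes\tau}$ is the sum of independent copies of $X_\sigma$ and $X_\tau$, and $X_{\mu_d}=\log_rd$.

\subsection*{Facts used in the proof}

\begin{fact}[Local limit theorem, \cite{GK}]\label{fact:llt}
Let $Y_1,Y_2,\dots$ be i.i.d.\ bounded integer random variables of variance $V$, and suppose that two consecutive integers both have positive probability. Then, uniformly in $z\in\mathbb Z$,
$$\Pr[Y_1+\dots+Y_n=z]=\frac1{\sqrt{2\pi nV}}\exp\Big(-\frac{(z-n\E Y_1)^2}{2nV}\Big)+o(n^{-1/2}).$$
\end{fact}

\begin{lemma}\label{lem:match}
Suppose that the laws of $X_\sigma$ and $X_\tau$ are at total variation distance $\eta$. Then local isometries map $\ket\sigma$ to a vector whose overlap with $\ket\tau\otimes\ket{0,0}$ is $1-\eta$.
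\end{lemma}

\begin{proof}
Match as many Schmidt vectors of $\ket\sigma$ as possible with Schmidt vectors of $\ket\tau$ that have the same coefficient. Each party maps a matched vector to its partner, with an ancilla in the state $\ket0$. The unmatched vectors are mapped to orthonormal vectors whose ancilla is orthogonal to $\ket0$. The overlap is the total weight of the matched vectors, which is $\sum_x\min\{\Pr[X_\sigma=x],\Pr[X_\tau=x]\}=1-\eta$.
\end{proof}

\subsection*{Statement and proof of the conversion lemma}

\begin{lemma}\label{lem:convert}
Fix $r$ and $k$, and let $L$ be sufficiently large. There are local isometries and bipartite pure states $\ket{\zeta_n}$ such that the image of $\ket\chi\otimes\ket{\phi\otimes\mu_K}^{\otimes n}$ has overlap $1-o(1)$ with $\ket\rho^{\otimes n}\otimes\ket{\zeta_n}$.
\end{lemma}

\begin{proof}
By Equation~\ref{eq:states},
$$X_\chi=\log_r(km_0)+U,\qquad X_\phi=\log_r(2m_0)+kU',\qquad X_\rho=-\log_rc+Y .$$
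Here $U$ is uniform on $\{0,\dots,k-1\}$ and $U'$ is a uniform bit. The variable $Y$ takes each of the values $-L,0,1,\dots,k-1$ with positive probability. Its variance $V$ satisfies
$$0<V\le\E(Y+L)^2\le(L+k)^2\,c\,(1+km_0),$$
and the right side tends to $0$ as $L\to\infty$. Take $L$ so large that $V\le1$.

\vspace{0.1in}
\noindent{\bf Matching the fluctuations:} Put $n'\defeq\lfloor4nV/k^2\rfloor\le n$, and let $J\sim\mathrm{Bin}(n',\frac12)$ be independent of $U$. Put $t\defeq\lfloor n\E Y-kn'/2\rfloor$, so that $|t|\le n(L+k)$. For every integer $z$,
$$\Pr[kJ+U=z]=\tfrac1k\Pr\big[J=\lfloor z/k\rfloor\big].$$
This is the step that needs $\chi$: without $U$, only multiples of $k$ would occur. We have $k^2n'/4=nV+O(1)$. So by Fact~\ref{fact:llt}, both $\Pr[kJ+U=z]$ and $\Pr[Y_1+\dots+Y_n-t=z]$ equal
$$\frac1{\sqrt{2\pi nV}}\exp\Big(-\frac{(z-kn'/2)^2}{2nV}\Big)+o(n^{-1/2}),$$
uniformly in $z$. For fixed $x$, the absolute differences between the two probabilities therefore sum to $o(1)$ over $|z-kn'/2|\le x\sqrt n$. By Chebyshev's inequality, both laws have mass $O(x^{-2})$ outside this range. Hence their total variation distance tends to $0$.

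\vspace{0.1in}
\noindent{\bf Matching the offsets:} Define
$$d_n\defeq km_0\,(2m_0)^{n'}\,(Kc)^n\,r^{-t}.$$
This is an integer, because $r=m_1/m_0$ and $(Kc)^n$ is a multiple of $(m_0m_1)^{|t|}$. With $x_n\defeq\log_r\big(km_0(2m_0)^{n'}K^n\big)$, we have
$$X_{\chi\otimes\phi^{\otimes n'}\otimes\mu_K^{\otimes n}}=x_n+kJ+U,\qquad X_{\rho^{\otimes n}\otimes\mu_{d_n}}=x_n+Y_1+\dots+Y_n-t .$$
Lemma~\ref{lem:match} now gives the required isometries. The state $\ket{\zeta_n}$ consists of $\ket{\mu_{d_n}}$, the $n-n'$ unused copies of $\ket\phi$, and the two ancillas.
\end{proof}

\end{document}
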